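# PROJECTIVE NONNEGATIVE MATRIX FACTORIZATION WITH α-DIVERGENCE: THE LARGEST DATA-INDEPENDENT MONOTONE STEP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective Nonnegative Matrix Factorization with α-divergence (α-PNMF) is usually optimized by raising a ratio of gradient terms to a small fixed power. We determine, for every real α, the largest data-independent local step that a monotone multiplicative rule can take, allowing arbitrary nonlinearities and arbitrary rescaling of columns. For α ≠ 0 we attain this step by a closed-form rule. It is two to four times the step of the known monotone rules, and for α > 1/4 no fixed power reaches it. For α = 0 no positive data-independent step is monotone, and we give a monotone rule with a data-dependent step. With the relaxation parameter below its maximum, the iterates converge from every positive start to a Karush-Kuhn-Tucker point, provided that α ≥ 1, or that 0 < α < 1 and the data are positive.

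## 1 Introduction

Multiplicative updates for *Nonnegative Matrix Factorization* (NMF) [7] are popular because they decrease the objective without a line search. They have been extended to the α-divergences [5] and to *Projective NMF* (PNMF) [15], in which the same factor appears twice.

Yang and Oja [12] combined the two extensions into α-PNMF. Their main theorem states that a multiplicative rule with exponent $1/(2\alpha)$ never increases the objective. It does not say how long a monotone step can be, or whether the iterates converge. They also left open whether an earlier algorithm [11], which doubles the exponent and then rescales the factor, decreases the objective.

In this paper we treat the scale and the direction of each column separately. The positive part of the gradient comes from a matrix of rank at most two, which satisfies a reverse Cauchy-Schwarz inequality. This gives a tighter auxiliary function, which we over-relax in closed form. For the I-divergence, the resulting step is four times that of any monotone fixed power. Explicit test matrices show that no larger data-independent step is possible for any α.

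For α > 0 we also compare local rates, settle the question about the earlier algorithm, and prove convergence of the iterates, assuming positive data when α < 1.

Section 2 reviews the existing rules. Section 3 gives the new rule and its analysis, Section 4 proves that its step cannot be enlarged, and Section 5 concludes.

## 2 Related Work

### 2.1 PNMF with α-divergence

Throughout, $\mathbf X\in\mathbb R_+^{m\times N}$ has no zero row or column, and is entrywise positive if $\alpha\le0$. With $\widehat{\mathbf X}=\mathbf W\mathbf W^T\mathbf X$, α-PNMF minimizes

$$\mathcal J(\mathbf W)=\sum_{ij}d_\alpha(X_{ij}\|\widehat X_{ij}),\qquad d_\alpha(x\|y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}$$

over $\mathbf W\in\mathbb R_+^{m\times r}$. The cases $\alpha=0,1$ are defined by limits. Let $\widetilde Z_{ij}=(X_{ij}/\widehat X_{ij})^\alpha$, taken as zero where $X_{ij}=0$, and put

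$$\boldsymbol\sigma=\mathbf X\mathbf 1,\qquad \widetilde{\mathbf A}=\widetilde{\mathbf Z}\mathbf X^T+\mathbf X\widetilde{\mathbf Z}^T,\qquad \mathbf B=\mathbf 1\boldsymbol\sigma^T+\boldsymbol\sigma\mathbf 1^T .$$

We use the gradient ratio and the scaled gradient

$$R_{ik}=\frac{(\widetilde{\mathbf A}\mathbf W)_{ik}}{(\mathbf B\mathbf W)_{ik}},\qquad g_{ik}=\frac{\partial\mathcal J/\partial W_{ik}}{(\mathbf B\mathbf W)_{ik}} .$$

For $\alpha\ne0$ they satisfy $g_{ik}=(1-R_{ik})/\alpha$. A Karush-Kuhn-Tucker (KKT) point is a $\mathbf W\ge0$ with $\nabla\mathcal J\ge0$ and $\mathbf W\circ\nabla\mathcal J=0$, where $\circ$ is the entrywise product.

### 2.2 Multiplicative Rules

A *power rule* has the form $W^{\rm new}_{ik}=W_{ik}R_{ik}^\eta$. The rule of [12] takes $\eta=1/(2\alpha)$, with the limiting multiplier $e^{-g_{ik}/2}$ at $\alpha=0$. Its proof covers $\alpha\ge1$. Inequality (25) there requires a nonnegative matrix, and for smaller α it is applied with a negative coefficient.

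The later general theory of Yang and Oja [13, 14] gives the monotone exponents

$$\eta=\frac1{2\alpha}\ \ (\alpha\ge1),\qquad \eta=\frac12\ \ (0<\alpha<1),\qquad \eta=\frac1{2\alpha-2}\ \ (\alpha<0). \tag{1}$$

These are the best published guarantees known to us. The adaptive method of [16] tries larger exponents, but must evaluate the objective and fall back when a trial fails.

We draw on three ideas from other models.

- Févotte and Idier [6] step beyond the minimizer of an auxiliary function while staying in its sublevel set. Local over-relaxation is analyzed in [2].
- The EM algorithm of Ball, Karrer and Newman [3] for the symmetric Poisson model normalizes each column by a square root. Our rule with $\alpha=\gamma=1$ is a projective analogue.
- Our convergence argument is the Łojasiewicz method [1] in square-root coordinates, as used for entropic iterations in [4, 9]. Here we must also handle denominators that vanish together with a column. Unlike [10], we impose no positive floor on the entries.

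## 3 α-PNMF with the Largest Monotone Step

### 3.1 Multiplicative Update Rule

A *rule* assigns to every $\mathbf X$ and every $\mathbf W>0$, of any dimensions, a positive matrix $\mathbf W^{\rm new}=\mathbf W\circ\mathbf U$. It is *monotone* if $\mathcal J(\mathbf W^{\rm new})\le\mathcal J(\mathbf W)$ always holds. It has *step* $\tau\ge0$ if, for every $\mathbf X$ and near every positive stationary point $\mathbf W^*$,

$$\log U_{ik}=-\tau g_{ik}+c_k+o(\|\mathbf W-\mathbf W^*\|). \tag{2}$$

The numbers $c_k$ may depend on $\mathbf X$ and $\mathbf W$ in any way, so every normalization of the columns is allowed. A power rule has step $\alpha\eta$. The rule of [12] has step $1/2$ for every α. Table 1 defines the function $\tau^*(\alpha)$, and we set $\tau^*(0)=0$.

**Table 1.** The known steps and the largest monotone step.

| range | step of (1) | $\tau^*(\alpha)$ | ratio |
|---|---|---|---|
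| $\alpha<0$ | $\alpha/(2\alpha-2)$ | $\alpha/(\alpha-1)$ | $2$ |
| $0<\alpha\le1$ | $\alpha/2$ | $2\alpha$ | $4$ |
| $\alpha\ge1$ | $1/2$ | $2\alpha/(2\alpha-1)$ | $4\alpha/(2\alpha-1)$ |

Fix a relaxation parameter $\gamma\in[1,2]$. For $a,\rho>0$ let

$$\omega_a(\rho)=\begin{cases}1+\gamma(\rho^{1/a}-1),&\rho\ge1,\\ \left[1+\gamma(\rho^{-1}-1)\right]^{-1/a},&\rho<1.\end{cases}$$

This function is increasing and continuously differentiable, with $\omega_a(1)=1$ and $\omega_a'(1)=\gamma/a$. It lies within constant factors of $\rho^{1/a}$ and extends continuously by $\omega_a(0)=0$. Define

$$q_{ik}=W_{ik}(\mathbf B\mathbf W)_{ik},\qquad Q_k=\sum_iq_{ik},\qquad \pi_{ik}=\frac{q_{ik}}{Q_k},\qquad \bar R_k=\sum_i\pi_{ik}R_{ik}.$$

For $\alpha>0$ put $\kappa=\max(1,2\alpha-1)$ and $\rho_{ik}=R_{ik}/\bar R_k$. The proposed rule is

$$V_{ik}=\omega_\kappa(\rho_{ik}),\qquad s_k=\sqrt{\omega_\alpha(\bar R_k)},\qquad U_{ik}=\frac{s_kV_{ik}}{\sum_l\pi_{lk}V_{lk}} . \tag{3}$$

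For $\alpha<0$ it is

$$U_{ik}=\omega_1(1/R_{ik})^{1/(2-2\alpha)} . \tag{4}$$

For $\alpha=0$ it is

$$U_{ik}=\omega_1(1-g_{ik}/\lambda)^{1/4},\qquad \lambda=\frac12+\max\Big\{0,\ \max_{ij}\log\frac{\widehat X_{ij}}{X_{ij}}\Big\}. \tag{5}$$

None of these needs a matrix product beyond those used in [12], or an evaluation of $\mathcal J$.

**Theorem.** *Let $1\le\gamma\le2$.*

*(i) For every real α, the corresponding rule (3), (4) or (5) is monotone. For $\alpha>0$,*

$$\mathcal J(\mathbf W)-\mathcal J(\mathbf W^{\rm new})\ge\gamma(2-\gamma)\sum_kQ_k\left[\frac{d_{1/\alpha}(\bar R_k\|1)}{2\alpha^2}+\frac{\bar R_ks_k^{2-2\alpha}}{\alpha\kappa^2}\sum_i\pi_{ik}\,d_{1/\kappa}(\rho_{ik}\|1)\right]. \tag{6}$$

*(ii) For $\alpha\ne0$ the rule has step $\gamma\tau^*(\alpha)/2$. For every real α, no monotone rule has a step larger than $\tau^*(\alpha)$.*

*(iii) Let $\gamma<2$. Suppose that $\alpha\ge1$, or that $0<\alpha<1$ and $\mathbf X>0$. Then from every positive start the iterates of (3) have finite total length and converge to a KKT point.*

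The value of the step follows from $\omega_a'(1)=\gamma/a$ and $R_{ik}-1=-\alpha g_{ik}$. We prove (i) in Section 3.2, (iii) in Section 3.3, and the upper bound of (ii) in Section 4.

### 3.2 Monotonicity Proof

Write $\ell_b(t)=(t^{-b}-1)/b$, with $\ell_0(t)=-\log t$, and

$$h_a(t;\rho)=t-1+\rho\,\ell_{a-1}(t)=\int_1^t(1-\rho u^{-a})\,du .$$

For $a>0$ this function is minimized at $t=\rho^{1/a}$, where its value is $-d_{1/a}(\rho\|1)/a$.

**Lemma 1.** *For $a,\rho>0$, we have $h_a(\omega_a(\rho);\rho)\le-\gamma(2-\gamma)\,d_{1/a}(\rho\|1)/a$.*

*Proof.* We choose a variable $y$ in which $dh_a/dy=(y-y_1)\chi(y)$, with $y_1\ge1$ and $\chi$ positive and nonincreasing.

- If $\rho\ge1$, take $y=t$ and $y_1=\rho^{1/a}$. Then $\chi$ is a secant slope of the increasing concave function $1-\rho y^{-a}$.
- If $\rho<1$, take $y=t^{-a}$ and $y_1=1/\rho$. Then $\chi(y)=\rho y^{-1-1/a}/a$.

Let $e=y_1-1$. In both cases $t=\omega_a(\rho)$ corresponds to $y=y_1+(\gamma-1)e$. The decrease from $y=1$ to the minimizer is

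$$I=\int_0^eu\,\chi(y_1-u)\,du\ge\chi(y_1)e^2/2 .$$

The subsequent increase is

$$\int_0^{(\gamma-1)e}u\,\chi(y_1+u)\,du\le(\gamma-1)^2\chi(y_1)e^2/2\le(\gamma-1)^2I .$$

The claim follows because $I=d_{1/a}(\rho\|1)/a$. □

**Lemma 2.** *Let $\kappa\ge1$ and $\beta=\kappa-1$. Let $\pi_i,\rho_i,V_i>0$ satisfy $\sum_i\pi_i=\sum_i\pi_i\rho_i=1$, and put $\bar V=\sum_i\pi_iV_i$. If $\Delta=-\sum_i\pi_ih_\kappa(V_i;\rho_i)\ge0$, then*

$$\sum_i\pi_i\rho_i\,\ell_\beta(V_i/\bar V)\le-\Delta/\kappa .$$

*Proof.* By definition, $\bar V-1+\sum_i\pi_i\rho_i\ell_\beta(V_i)=-\Delta$. For $\beta=0$ use $\log\bar V\le\bar V-1$.

For $\beta>0$ put $M=\sum_i\pi_i\rho_iV_i^{-\beta}$, so that $\beta\bar V+M=\kappa-\beta\Delta$. The weighted arithmetic-geometric mean (AM-GM) inequality gives

$$(\bar V^\beta M)^{1/\kappa}\le1-\beta\Delta/\kappa\le1 .$$

Since $\kappa\ge1$, also $\bar V^\beta M\le1-\beta\Delta/\kappa$. The sum in the statement equals $(\bar V^\beta M-1)/\beta$. □

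The update multiplies $\widehat X_{ij}$ by the average of $U_{ik}U_{lk}$ under the weights $W_{ik}W_{lk}X_{lj}/\widehat X_{ij}$. Since $d_\alpha$ is convex in its second argument, Jensen's inequality bounds $\Delta\mathcal J=\mathcal J(\mathbf W\circ\mathbf U)-\mathcal J(\mathbf W)$ by

$$\Delta\mathcal J\le\sum_{ijkl}W_{ik}W_{lk}X_{lj}\,\varphi_{ij}(U_{ik}U_{lk}),\qquad \varphi_{ij}(T)=\frac{d_\alpha(X_{ij}\|T\widehat X_{ij})-d_\alpha(X_{ij}\|\widehat X_{ij})}{\widehat X_{ij}} . \tag{7}$$

For $\alpha\ne0$ we have $\varphi_{ij}(T)=[T-1+\widetilde Z_{ij}\ell_{\alpha-1}(T)]/\alpha$. Symmetrizing in $i$ and $l$ yields

$$\Delta\mathcal J\le\frac1{2\alpha}\sum_{ikl}W_{ik}W_{lk}\left[B_{il}(U_{ik}U_{lk}-1)+\widetilde A_{il}\,\ell_{\alpha-1}(U_{ik}U_{lk})\right]. \tag{8}$$

**The case α > 0.** Fix a column $\mathbf w$ and drop the index $k$. Write $U_i=sv_i$, where $v_i=V_i/\bar V$, and let $\mathbf y$ be the updated column. By AM-GM,

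$$(\mathbf w^T\mathbf B\mathbf y)^2=\left[(\mathbf 1^T\mathbf w)(\boldsymbol\sigma^T\mathbf y)+(\boldsymbol\sigma^T\mathbf w)(\mathbf 1^T\mathbf y)\right]^2\ge(\mathbf w^T\mathbf B\mathbf w)(\mathbf y^T\mathbf B\mathbf y).$$

Here $\mathbf w^T\mathbf B\mathbf w=Q$ and $\mathbf w^T\mathbf B\mathbf y=sQ$. Therefore $\mathbf y^T\mathbf B\mathbf y\le s^2Q$.

For the second term of (8) we use, with $\beta=\kappa-1$,

$$\ell_{\alpha-1}(s^2v_iv_l)=\ell_{\alpha-1}(s^2)+s^{2-2\alpha}\ell_{\alpha-1}(v_iv_l),\qquad \ell_{\alpha-1}(v_iv_l)\le\ell_\beta(v_i)+\ell_\beta(v_l).$$

The inequality is AM-GM when $\alpha>1$. When $\alpha\le1$ it follows from $\ell_{\alpha-1}(T)\le-\log T$.

Since $w_i(\widetilde{\mathbf A}\mathbf w)_i=Q\bar R\pi_i\rho_i$, the column contributes to (8) at most

$$\frac{Q}{2\alpha}\Big[h_\alpha(s^2;\bar R)+2\bar Rs^{2-2\alpha}\sum_i\pi_i\rho_i\ell_\beta(v_i)\Big].$$

Apply Lemma 1 to the first term, and Lemmas 1 and 2 to the second. Summing over the columns gives (6).

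**The case α < 0.** Put $c=1-\alpha$. The bracket in (8), divided by $\alpha$, equals

$$\frac1{|\alpha|}\left[\widetilde A_{il}\frac{T^c-1}{c}-B_{il}(T-1)\right],\qquad T=U_{ik}U_{lk}.$$

Using $T^c\le(U_{ik}^{2c}+U_{lk}^{2c})/2$ and $T-1\ge\log T$, we obtain

$$\Delta\mathcal J\le\frac1{2c|\alpha|}\sum_{ik}q_{ik}R_{ik}\,h_1(U_{ik}^{2c};1/R_{ik}).$$

By Lemma 1, this is nonpositive for (4).

**The case α = 0.** Let $E_{ij}=\log(\widehat X_{ij}/X_{ij})$, so that $\varphi_{ij}(T)=E_{ij}(T-1)+T\log T-T+1$. With $\phi(T)=T^2-1-2\log T$,

$$0\le T-1-\log T\le\phi(T)/2,\qquad T\log T-T+1\le\phi(T)/4 .$$

The last inequality follows by integrating $|\log T|\le|T-T^{-1}|/2$ from $T=1$. Hence $\varphi_{ij}(T)\le E_{ij}\log T+\lambda\phi(T)/2$. Inserting this and $T^2\le(U_{ik}^4+U_{lk}^4)/2$ into (7) gives

$$\Delta\mathcal J\le\frac\lambda4\sum_{ik}q_{ik}\,h_1(U_{ik}^4;1-g_{ik}/\lambda).$$

Each $g_{ik}$ is a weighted average of entries of $\mathbf E$, so $g_{ik}<\lambda$. Lemma 1 applies and completes the proof of (i). □

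### 3.3 Convergence Proof

Assume the hypotheses of (iii). The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on the iteration. Let $n_k=\|\mathbf w_k\|_1$, where $\mathbf w_k$ is the $k$th column. Since $\boldsymbol\sigma>0$,

$$(\mathbf B\mathbf W)_{ik}\asymp n_k,\qquad Q_k\asymp n_k^2,\qquad \pi_{ik}\asymp W_{ik}/n_k. \tag{9}$$

*Step 1: bounds along the iterates.* The iterates remain positive. By monotonicity $\widehat{\mathbf X}$ is bounded, and so is $\mathbf W$, because $\sum_kQ_k=2\sum_{ij}\widehat X_{ij}$.

We claim that $\widehat X_{ij}\gtrsim1$ wherever $X_{ij}>0$. For $\alpha\ge1$ this holds because $d_\alpha(x\|y)\to\infty$ as $y\to0$.

Now let $\alpha<1$ and $\mathbf X>0$. Then $\widehat X_{ij}\asymp y_i:=\sum_kW_{ik}n_k$. The term $\widetilde{\mathbf Z}\mathbf X^T\mathbf W$ of $\widetilde{\mathbf A}\mathbf W$ gives $R_{ik}\gtrsim y_i^{-\alpha}\gtrsim1$. Since $\kappa=1$, (3) and (9) give

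$$n_k^{\rm new}\asymp s_kn_k,\qquad U_{ik}s_k\asymp R_{ik}\bar R_k^{1/\alpha-1}\gtrsim y_i^{-\alpha}.$$

Thus $y_i^{\rm new}\ge Cy_i^{1-\alpha}$ for some $C>0$. By induction, $y_i$ never falls below the smaller of its initial value and $C^{1/\alpha}$. This proves the claim. In both cases it follows that $R_{ik}\le\max_{lj}\widetilde Z_{lj}\lesssim1$.

*Step 2: decrease and displacement.* Put

$$\Gamma_k=\sum_iq_{ik}(R_{ik}-1)^2=Q_k\Big[(\bar R_k-1)^2+\bar R_k^2\sum_i\pi_{ik}(\rho_{ik}-1)^2\Big],\qquad\Gamma=\sum_k\Gamma_k .$$

We show that

$$\mathcal J(\mathbf W)-\mathcal J(\mathbf W^{\rm new})\gtrsim\Gamma,\qquad\|\mathbf W^{\rm new}-\mathbf W\|\lesssim\sqrt\Gamma. \tag{10}$$

By (9), column $k$ moves by $\asymp\sqrt{Q_k}\sum_i\pi_{ik}|U_{ik}-1|$.

Suppose $\bar R_k\le1/2$. Then $\Gamma_k\asymp Q_k$, and the first term in the bracket of (6) is bounded below. Also $\sum_i\pi_{ik}|U_{ik}-1|\le s_k+1\le2$. Both estimates therefore hold for this column.

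Suppose $\bar R_k>1/2$. Then $\bar R_k\asymp s_k\asymp1$ and the $\rho_{ik}$ are bounded. On bounded subsets of $(0,\infty)$ we have $d_{1/a}(\rho\|1)\gtrsim(\rho-1)^2$ and $|\omega_a(\rho)-1|\lesssim|\rho-1|$. The first bound and (6) give the required decrease. The second gives the displacement, by Cauchy-Schwarz and

$$\sum_i\pi_{ik}|U_{ik}-1|\le|s_k-1|+2s_k\sum_i\pi_{ik}|V_{ik}-1| .$$

This proves (10), with no lower bound on the column norms.

*Step 3: finite length.* Let $\mathbf Y_t$ be the entrywise square root of the $t$th iterate $\mathbf W_t$, and let $F(\mathbf Y)=\mathcal J(\mathbf Y\circ\mathbf Y)$. By Step 1, $F$ is real analytic near the compact closure of $\{\mathbf Y_t\}$. Along the iterates,

$$\|\nabla F\|^2=\frac4{\alpha^2}\sum_{ik}(\mathbf B\mathbf W)_{ik}\,q_{ik}(R_{ik}-1)^2\lesssim\Gamma .$$

The Łojasiewicz inequality [8] states that if $F$ is analytic near $\mathbf Y^*$, then $|F-F(\mathbf Y^*)|^\theta\le C\|\nabla F\|$ near $\mathbf Y^*$, for some $C$ and some $\theta\in[1/2,1)$.

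Let $f_t=\mathcal J(\mathbf W_t)-\lim_u\mathcal J(\mathbf W_u)$. The cluster set of $\{\mathbf Y_t\}$ is compact, and $F$ is constant on it. A finite cover therefore gives one $\theta$ with $f_t^\theta\lesssim\sqrt{\Gamma(\mathbf W_t)}$ for all large $t$.

If some $f_t$ vanishes, then by (10) the sequence is constant from that point on. Otherwise, concavity and (10) give

$$f_t^{1-\theta}-f_{t+1}^{1-\theta}\ge(1-\theta)f_t^{-\theta}(f_t-f_{t+1})\gtrsim\sqrt{\Gamma(\mathbf W_t)}\gtrsim\|\mathbf W_{t+1}-\mathbf W_t\| .$$

Summing proves finite length. Hence $\mathbf W_t$ converges to some $\mathbf W^*$, and $\Gamma\to0$.

*Step 4: the KKT conditions.* By Step 1, $\nabla\mathcal J=(\mathbf B-\widetilde{\mathbf A})\mathbf W/\alpha$ is defined and continuous at $\mathbf W^*$. It vanishes on every zero column of $\mathbf W^*$.

On a nonzero column, $R_{ik}$ converges to some $R^*_{ik}$. Since $\Gamma\to0$, we have $R^*_{ik}=1$ wherever $W^*_{ik}>0$. It follows that $\bar R_k$, $s_k$ and $\sum_l\pi_{lk}V_{lk}$ all tend to 1, so $U_{ik}\to\omega_\kappa(R^*_{ik})$. If $R_{ik}^*>1$, the positive entry $W_{ik}$ would grow geometrically, which is impossible. Hence $R^*_{ik}\le1$, and (iii) is proved. □

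### 3.4 Local Rate

The longer step also improves the asymptotic speed. The *local rate* of a rule at a fixed point is the spectral radius of its Jacobian there.

**Proposition.** *Let $\alpha>0$. Let $\mathbf W^*$ be a KKT point with no zero column, and with $\widehat X_{ij}>0$ wherever $X_{ij}>0$. Suppose the power rule with exponent $\eta>0$ has local rate $1-\epsilon<1$ at $\mathbf W^*$. Then (3) has local rate at most*

$$\max\left\{\gamma-1,\ 1-S\epsilon,\ (1+\gamma\epsilon/\eta)^{-1/\kappa}\right\},\qquad S=\frac{\gamma}{\eta\max(\kappa,2\alpha)} .$$

*If the columns of $\mathbf W^*$ are orthogonal, one may take $S=\gamma/(\eta\kappa)$.*

*Proof.* Both Jacobians are block triangular with respect to the zero and the nonzero entries of $\mathbf W^*$. A zero entry contributes the eigenvalue $(R^*_{ik})^\eta\le1-\epsilon$ to the power rule, so $1/R^*_{ik}\ge1+\epsilon/\eta$. To (3) it contributes $\omega_\kappa(R^*_{ik})\le(1+\gamma\epsilon/\eta)^{-1/\kappa}$.

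On the nonzero entries use logarithmic coordinates and the inner product with weights $q_{ik}$. Let $\mathbf H$ be the Hessian of $\mathcal J$ in this inner product, and let $\boldsymbol\Pi$ be the orthogonal projection onto the column scalings. The two Jacobian blocks are $\mathbf I-\alpha\eta\mathbf H$ and $\mathbf I-\gamma\mathbf K\mathbf H$, where

$$\mathbf K=\frac\alpha\kappa(\mathbf I-\boldsymbol\Pi)+\frac12\boldsymbol\Pi .$$

The hypothesis gives $\mathbf H\succeq\epsilon\mathbf I/(\alpha\eta)$. Every eigenvalue $\nu$ of $\mathbf K\mathbf H$ is therefore real and satisfies $\gamma\nu\ge S\epsilon$.

Along a corresponding eigenvector, the rule with $\gamma=2$ multiplies $\mathcal J-\mathcal J(\mathbf W^*)$ by $(1-2\nu)^2+o(1)$. Part (i) extends by continuity to this face of the orthant, so $\nu\le1$. The eigenvalues of the block thus lie in $[1-\gamma,1-S\epsilon]$.

Orthogonal columns have disjoint supports. Scaling one of them by $e^t$ multiplies $R_{ik}$ on its support by $e^{-2\alpha t}$, and leaves $R_{ik}$ unchanged at the other nonzero entries. Hence $\mathbf H\boldsymbol\Pi=2\boldsymbol\Pi$. Then $\mathbf K\mathbf H$ is the identity on the range of $\boldsymbol\Pi$ and equals $\alpha\mathbf H/\kappa$ on its orthogonal complement. □

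For fixed $\gamma<2$ and small $\epsilon$, the rate is at most $1-S\epsilon+O(\epsilon^2)$. Against the exponents (1) we always have $S\ge\gamma$. At orthogonal solutions with $0<\alpha\le1$ we have $S=2\gamma$.

**Remark 1.** For $\alpha>1/4$, tuning the exponent of a power rule cannot reach $\tau^*$. Take the $1\times1$ matrix $\mathbf X=1$. A power rule with step $\tau$ maps $y=W^2$ to $y^{1-2\tau}$, and the objective is $d_\alpha(1\|y)$. Comparing growth as $y\to0$ and as $y\to\infty$ shows that monotonicity requires

$$\tau\le\frac12\quad(0<\alpha\le1),\qquad \tau\le\min\Big\{\frac\alpha2,\frac{\alpha}{2\alpha-2}\Big\}\quad(\alpha>1).$$

These bounds are strictly below $\tau^*(\alpha)$ when $\alpha>1/4$. In the other direction, $\tau^*(\alpha)<1/2$ for $-1<\alpha<1/4$. By (ii), the rule of [12] is not monotone on that interval.

**Remark 2.** The algorithm of [11] applies the power $1/\alpha$ and then minimizes $\mathcal J$ over the overall scale of $\mathbf W$. Its consistency with the objective is left open in Remark 2 of [12]. Among $\alpha>0$, *it is monotone exactly when $\alpha=2$.*

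For $\alpha=2$ the first step has $U_{ik}^2=R_{ik}$. AM-GM bounds (8) by

$$\frac14\sum_{ik}q_{ik}\left[U_{ik}^2-1+R_{ik}(U_{ik}^{-2}-1)\right]=0,$$

and the rescaling cannot increase $\mathcal J$.

For $\alpha\ne2$ take $\mathbf X={\rm diag}(x_1,x_2)$ with $x_1+x_2=1$ and $x_1\ne x_2$, and $\mathbf W={\rm diag}(w_1,w_2)$. Then $R_{ii}=w_i^{-2\alpha}$, so an iteration changes $t=\log(w_1^2/w_2^2)$ to $-t$. At the optimal overall scale, $\mathcal J=(e^{(\alpha-1)G(t)/\alpha}-1)/(\alpha-1)$, where

$$G(t)=C(t)+\frac{C((1-\alpha)t)}{\alpha-1},\qquad C(t)=\log(x_1e^t+x_2),$$

with limits taken at $\alpha=1$. The objective is strictly increasing in $G$, and

$$G'''(0)=\alpha(2-\alpha)x_1x_2(x_2-x_1)\ne0 .$$

So $G(-t)>G(t)$ for some $t$, and the iteration increases $\mathcal J$ from the corresponding optimally scaled start. By continuity it also does so from nearby positive matrices.

## 4 Extremal Test Matrices

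This section proves the upper bound in part (ii). All test matrices are positive and $r=1$.

Let $\mathbf w>0$ be stationary and put $f(\boldsymbol\delta)=\mathcal J(\mathbf w\circ e^{\boldsymbol\delta})$. For $\boldsymbol\delta\ne0$ define the curvature

$$\mu(\boldsymbol\delta)=\frac{\boldsymbol\delta^Tf''(0)\boldsymbol\delta}{\sum_iq_i\delta_i^2}.$$

**Lemma 3.** *Suppose that $\sum_iq_i\delta_i=0$ or that $\mu(\boldsymbol\delta)>2$. Then every monotone rule with step $\tau$ satisfies $\tau\mu(\boldsymbol\delta)\le2$.*

*Proof.* The operator $\mathbf H={\rm diag}(\mathbf q)^{-1}f''(0)$ is self-adjoint for the $q$-weighted inner product. At $\mathbf w\circ e^{\mathbf u}$ we have $\mathbf g=\mathbf H\mathbf u+O(\|\mathbf u\|^2)$. At $e^t\mathbf w$ we have $g_i=2t+O(t^2)$, so $\mathbf H\mathbf 1=2\cdot\mathbf 1$. Either hypothesis therefore gives a unit eigenvector $\mathbf v\perp\mathbf 1$ with eigenvalue $\nu\ge\mu(\boldsymbol\delta)$.

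The function $c\mapsto f(\mathbf u+c\mathbf 1)$ has the unique minimizer $c=(\log\bar R)/(2\alpha)$, or $c=-\frac12\sum_i\pi_ig_i$ when $\alpha=0$. These quantities are evaluated at $\mathbf w\circ e^{\mathbf u}$. For $\mathbf u\perp\mathbf 1$ the minimizer is $O(\|\mathbf u\|^2)$, and so

$$\min_cf(\mathbf u+c\mathbf 1)=f(0)+\tfrac12\langle\mathbf u,\mathbf H\mathbf u\rangle+O(\|\mathbf u\|^3).$$

Start at $t\mathbf v$, where the objective is $f(0)+\nu t^2/2+o(t^2)$. By (2), the rule moves to $(1-\tau\nu)t\mathbf v+o(t)$ plus a multiple of $\mathbf 1$. The new objective is at least $f(0)+(1-\tau\nu)^2\nu t^2/2+o(t^2)$. If $\tau\nu>2$, this is an increase. □

To compute the curvature, let $E_{ij}=\partial d_\alpha(X_{ij}\|\widehat X_{ij})/\partial\widehat X_{ij}$ and $\psi_{lj}=w_lX_{lj}/(\mathbf w^T\mathbf X)_j$. The perturbation multiplies $\widehat X_{ij}$ by $e^{t_{ij}}$, where $t_{ij}=\delta_i+\log\sum_l\psi_{lj}e^{\delta_l}$. Taylor expansion gives

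$$f(\boldsymbol\delta)-f(0)=\sum_{ij}\widehat X_{ij}\left[E_{ij}t_{ij}+\tfrac12\big(1+(1-\alpha)E_{ij}\big)t_{ij}^2\right]+O(\|\boldsymbol\delta\|^3). \tag{11}$$

Let $m_j$ and $v_j$ be the mean and variance of $\boldsymbol\delta$ under $\psi_{\cdot j}$, and let $P_{ij}=\widehat X_{ij}/\sum_{ab}\widehat X_{ab}$. Since $Q=2\sum_{ab}\widehat X_{ab}$, a vector with entries $\pm1$ has

$$\mu(\boldsymbol\delta)=\frac12\sum_{ij}P_{ij}\left[E_{ij}v_j+\big(1+(1-\alpha)E_{ij}\big)(\delta_i+m_j)^2\right]. \tag{12}$$

### 4.1 Nonnegative α

For a positive vector $\mathbf z\in\mathbb R^n$, a sign vector $\mathbf e\in\{\pm1\}^n$ and $0<\varepsilon<1$, take

$$\mathbf X=\begin{pmatrix}\mathbf z&\varepsilon\mathbf z\\ \varepsilon\mathbf z&\mathbf z\end{pmatrix},\qquad\mathbf w=c\begin{pmatrix}\mathbf z\\ \mathbf z\end{pmatrix},\qquad\boldsymbol\delta=\begin{pmatrix}\mathbf e\\-\mathbf e\end{pmatrix}.$$

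All four blocks of $\widehat{\mathbf X}$ equal $y\mathbf z$, where $y=c^2(1+\varepsilon)\|\mathbf z\|_2^2$. Choose $c$ so that $y^\alpha=(1+\varepsilon^\alpha)/2$, or $y=\sqrt\varepsilon$ if $\alpha=0$. Then $E_{ij}=-\Lambda$ on the diagonal blocks and $E_{ij}=\Lambda$ on the other two, where

$$\Lambda=\frac{1-\varepsilon^\alpha}{\alpha(1+\varepsilon^\alpha)}\quad(\alpha>0),\qquad\Lambda=\frac12\log\frac1\varepsilon\quad(\alpha=0).$$

The matrix $\widehat{\mathbf X}\circ\mathbf E$ has zero row and column sums. By (11), $\mathbf w$ is stationary, and the variance term in (12) vanishes. By symmetry $\sum_iq_i\delta_i=0$. Each block carries a quarter of the mass of $\mathbf P$, so

$$\mu=\frac{1+b^2}2-(1-\alpha)\Lambda ab,\qquad a=\frac{\sum_iz_ie_i}{\sum_iz_i},\qquad b=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\sum_iz_i^2e_i}{\sum_iz_i^2}.$$

For $\alpha\ge1$ take $n=1$, $e_1=1$ and $\varepsilon\to0$. Then $\mu\to(2\alpha-1)/\alpha$, and Lemma 3 gives $\tau\le2\alpha/(2\alpha-1)$.

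For $0\le\alpha<1$ let $\mathbf z$ have $L^3$ entries equal to 1, with sign $+1$, and one entry equal to $L^2$, with sign $-1$. As $L\to\infty$ and $\varepsilon\to0$, we get $a\to1$ and $b\to-1$. If $\alpha>0$, then $\mu\to1/\alpha$, so $\tau\le2\alpha$. If $\alpha=0$, then $\mu\to\infty$, so $\tau=0$.

### 4.2 Negative α

For positive parameters $L,t,\xi,\xi'$ take

$$\mathbf X=\begin{pmatrix}1&1&1&\xi't^2\\1&1&\xi't^2&1\\L^2&\xi t^2&1&1\\\xi t^2&L^2&1&1\end{pmatrix},\qquad\mathbf w=t\begin{pmatrix}L\\L\\1\\1\end{pmatrix},\qquad\boldsymbol\delta=\begin{pmatrix}1\\1\\-1\\-1\end{pmatrix}.$$

As $t\to0$ with the other parameters fixed, the following limits hold.

- The matrix $\mathbf P$ is a product distribution. Rows 1 and 2 together get mass $L/(L+1)$, and so do columns 1 and 2.
- The weights $\psi_{\cdot j}$ put mass $L/(L+2)$ on rows 3 and 4 when $j\le2$, and on rows 1 and 2 when $j\ge3$.
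- The entries $\widetilde Z_{ij}=(\widehat X_{ij}/X_{ij})^{|\alpha|}$ tend to zero, except at the four entries containing $\xi$ or $\xi'$. There they tend to $(L(L+2)/\xi)^{|\alpha|}$ and $(L(L+2)/\xi')^{|\alpha|}$, respectively.

Let $M$ and $M'$ be the limiting sums of $P_{ij}\widetilde Z_{ij}$ over the $\xi$-entries and the $\xi'$-entries. The map $(\xi,\xi')\mapsto(M,M')$ is a diffeomorphism of the positive quadrant.

By (11), $\mathbf w$ is stationary exactly when

$$\sum_jP_{ij}(\widetilde Z_{ij}-1)+\sum_j\psi_{ij}\sum_lP_{lj}(\widetilde Z_{lj}-1)=0\qquad\text{for all }i .$$

By symmetry, the equations for rows 1 and 2 coincide, as do those for rows 3 and 4. Add the equations within each pair. At $t=0$ this gives a linear system for $(M,M')$, which tends to $2M'=1$, $2M=1$ as $L\to\infty$.

For large $L$ the system is therefore nonsingular and has a positive solution, which tends to $(1/2,1/2)$. The equations and their derivatives in $(\xi,\xi')$ are continuous up to $t=0$. The implicit function theorem then provides $\xi,\xi'$ that make $\mathbf w$ stationary for all small $t>0$.

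Since $E_{ij}=(\widetilde Z_{ij}-1)/|\alpha|$, formula (12) becomes

$$\mu=\frac1{2|\alpha|}\sum_{ij}P_{ij}\left[(\widetilde Z_{ij}-1)v_j+\big((1-\alpha)\widetilde Z_{ij}-1\big)(\delta_i+m_j)^2\right].$$

Let $t\to0$ and then $L\to\infty$. We have $v_j\to0$, while $m_j\to-1$ for $j\le2$ and $m_j\to1$ for $j\ge3$. The mass of $\mathbf P$ concentrates on $i,j\le2$, where $\delta_i+m_j\to0$. The mass of $\mathbf P\circ\widetilde{\mathbf Z}$ tends to 1 and lies on the four special entries, where $(\delta_i+m_j)^2\to4$. Hence

$$\mu\to\frac{2(1-\alpha)}{|\alpha|}>2 .$$

Lemma 3 gives $\tau\le\alpha/(\alpha-1)$. This completes the proof of the Theorem. □

## 5 Conclusions

We have determined the largest data-independent step of a monotone multiplicative rule for α-PNMF, and attained it in closed form for every $\alpha\ne0$. The bound is a worst case over the data, so it does not restrict line searches or data-dependent steps such as (5).

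Convergence of the iterates was proved for $1\le\gamma<2$ and $\alpha>0$, with positive data when $\alpha<1$. The limit is a KKT point, and we do not claim that it is a local minimum. For $\alpha\le0$, and for data with zeros when $0<\alpha<1$, we have proved monotonicity but not convergence of the iterates.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] R. Badeau, N. Bertin, and E. Vincent. Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization. *IEEE Transactions on Neural Networks*, 21(12):1869–1881, 2010.

[3] B. Ball, B. Karrer, and M. E. J. Newman. Efficient and principled method for detecting communities in networks. *Physical Review E*, 84:036103, 2011.

[4] H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

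[5] A. Cichocki, H. Lee, Y.-D. Kim, and S. Choi. Non-negative matrix factorization with α-divergence. *Pattern Recognition Letters*, 29:1433–1440, 2008.

[6] C. Févotte and J. Idier. Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Computation*, 23(9):2421–2456, 2011.

[7] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems*, 13:556–562, 2001.

[8] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[9] F. Salek and M. Hayashi. Relative-entropy geometry and convergence in nonconvex wiretap optimization. arXiv:2610.18785, 2026.

[10] N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi. A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. *Computational Optimization and Applications*, 71:221–250, 2018.

[11] Z. Yang and E. Oja. Projective nonnegative matrix factorization with α-divergence. In *Proceedings of ICANN*, pages 20–29, 2009.

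[12] Z. Yang and E. Oja. Projective nonnegative matrix factorization based on α-divergence. *Journal of Artificial Intelligence and Soft Computing Research*, 1(1):7–16, 2011.

[13] Z. Yang and E. Oja. Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization. *IEEE Transactions on Neural Networks*, 22(12):1878–1891, 2011.

[14] Z. Yang and E. Oja. Quadratic nonnegative matrix factorization. *Pattern Recognition*, 45(4):1500–1510, 2012.

[15] Z. Yuan and E. Oja. Projective nonnegative matrix factorization for image compression and feature extraction. In *Proceedings of SCIA*, pages 333–342, 2005.

[16] H. Zhang, Z. Yang, and E. Oja. Adaptive multiplicative updates for quadratic nonnegative matrix factorization. *Neurocomputing*, 134:206–213, 2014.
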